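# SHARP ITERATION BOUNDS FOR PRIMAL-DUAL INTERIOR-POINT ALGORITHMS THAT CENTRE FEW VARIABLES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider feasible primal-dual interior-point methods which start on the central path and depart from affine scaling in only $R$ of the $n$ variables. Let $L=\log(n/\epsilon)\ge2$, and let $(R+1)L^2$ be at most a small constant times $n$. We show that the optimal worst-case number of iterations is $\Theta(nL^2/(R+1))$ when corrections and step sizes are unrestricted and the cost of finding them is not counted. The large-update algorithm of Cho, Cho and Lee, with kernel parameters $p$ and $q$, turns out to be such a method, with $R=\mathcal O(\sqrt nL/(pq))$. This holds for its default step size, a threshold $\tau_0n$ with $\tau_0\ge8$, $p\ge\log(1+2\sqrt{2n})$, $L\le n^{1/6}$ and large $n$. If also $pq\le\sqrt nL$, its $\mathcal O(pq\sqrt nL)$ bound, which includes the bound $\mathcal O(\sqrt n\log n\log(n/\epsilon))$, is therefore optimal among methods that centre so few variables. For large-update methods in a wide neighbourhood we also obtain a sharp bound when all other variables may receive bounded corrections.

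2020 *Mathematics subject classification*: primary 90C05; secondary 90C51.

*Keywords and phrases*: primal-dual interior-point method, kernel function, sparse centring, complexity, lower bound.

## 1. Introduction

In this paper we study limits on the speed of primal-dual interior-point methods (IPMs) for the linear optimization (LO) problem

$$\min\{c^Tx: Ax=b,\ x\ge0\},\tag{1.1}$$

where $A\in\mathbf R^{m\times n}$ has rank $m$, and its dual

$$\max\{b^Ty: A^Ty+s=c,\ s\ge0\}.\tag{1.2}$$

We count the iterations needed to reduce the duality gap from $n$ to $\epsilon$, starting on the central path, and we write $L:=\log(n/\epsilon)$.

Peng *et al.* [10] obtained an $\mathcal O(\sqrt n\log n\,L)$ bound for large-update methods by changing the kernel function, and Bai *et al.* [3] gave a general analysis of such methods. Cho *et al.* [4] introduced a kernel function with a double-exponential barrier term and parameters $p,q\ge1$. Their bound is $\mathcal O(pq\sqrt nL)$ when $p\ge\log(1+2\sqrt{2n})$. With a different direction, Ai and Zhang [1] reached $\mathcal O(\sqrt nL)$ in a wide neighbourhood. For the affine-scaling method, which does no centring, Monteiro *et al.* [8] proved the bound $\mathcal O(nL^2)$.

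As for lower bounds, Todd and Ye [12] showed that a class of long-step methods may need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza *et al.* [5] and Mut and Terlaky [9] came close to $\sqrt n$ for methods that follow the central path closely. Allamigeon *et al.* [2] showed that wide-neighbourhood methods are not strongly polynomial. These results prescribe either the search directions or a neighbourhood.

Our starting point is that the derivative of the barrier term in [4] is exponentially small in $p$ at all arguments greater than 2. It may therefore act on very few variables, like the correctors of Gondzio [6], which target only outlying complementarity products. This leads us to ask how fast a method can be if it centres only $R$ variables during the whole computation. We know of no published bound in terms of this quantity for $R>0$.

We prove that $\Theta(nL^2/(R+1))$ iterations are necessary and sufficient when $L\ge2$ and $(R+1)L^2/n$ is small. The lower bound assumes no neighbourhood, and it allows arbitrary corrections chosen with full knowledge of the problem. It implies that $\kappa$ corrected variables per iteration require $\Omega(\sqrt{n/\kappa}\,L)$ iterations when $\kappa L^6/n$ is small. The upper bound comes from an explicit method down to $6\sqrt nL$ iterations, and is an existence result below that.

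A second example concerns wide-neighbourhood methods whose steps reduce the gap by a bounded factor. Here the remaining variables may also be corrected, provided that their products and corrections are at most a constant times the average product. The optimal order is then $\min\{\sqrt nL,\,nL^2/(R+1)\}$, for $R\le n/40$ and $L$ between a constant and $\sqrt n$.

Finally, we prove that the algorithm of [4] centres only $\mathcal O(\sqrt nL/(pq))$ variables on every problem. Here we use its default step size, a threshold $\tau_0n$ with $\tau_0\ge8$, $p$ as above, $L\le n^{1/6}$ and large $n$. The algorithm thus attains our lower bound for all $pq\le\sqrt nL$. In particular, its factor $\log n$ can be removed only by centring more variables.

Section 2 contains the definitions and recalls the algorithm of [4]. In Section 3 we construct two test problems and establish their properties. The iteration bounds are derived in Section 4.

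Products, quotients, square roots, maxima and inequalities of vectors are componentwise, and $\mathbf e$ is the all-one vector. The norm is Euclidean, and $v_{\min}$ is the least component of $v$. A subscript or superscript $+$ marks the value of a quantity after a step, and $\Delta$ marks its change.

## 2. Preliminaries

A pair $(x,s)$ is *strictly feasible* if $x,s>0$, $Ax=b$ and $A^Ty+s=c$ for some $y$. We assume that such a pair exists. For each $\mu>0$ there is then exactly one with $xs=\mu\mathbf e$, called the $\mu$-centre [11].

A *run* of length $K$ is any sequence of strictly feasible pairs $(x^k,s^k)$, $0\le k\le K$, with $x^0s^0=\mathbf e$ and $(x^K)^Ts^K\le\epsilon=ne^{-L}$. For a step from $(x,s)$ to $(x_+,s_+)$, define

$$r:=\Delta x/x+\Delta s/s.$$

The step, with its step size absorbed, is the unique solution of the Newton system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=xsr.\tag{2.1}$$

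Since $\Delta x^T\Delta s=0$,

$$\frac{x_+}{x}+\frac{s_+}{s}=2\mathbf e+r,\qquad x_+^Ts_+=\sum_{i=1}^n x_is_i(1+r_i).\tag{2.2}$$

For $\mu>0$, put $v:=\sqrt{xs/\mu}$, $\bar v:=v(\mathbf e+r/2)$ and $\hat v:=v(\Delta x/x-\Delta s/s)/2$. We have the standard identities (see [11])

$$x_+=\frac xv(\bar v+\hat v),\quad s_+=\frac sv(\bar v-\hat v),\quad \frac{x_+s_+}{\mu}=\bar v^2-\hat v^2,\quad \|\hat v\|=\|\bar v-v\|.\tag{2.3}$$

An affine-scaling step of size $\alpha$ has $r=-\alpha\mathbf e$. We count the variables in which a run departs from this form.

**DEFINITION 2.1.** A run *centres at most $R$ variables* if there are a set $I$ of at most $R$ indices and numbers $\alpha_k\ge0$ such that

$$\sum_{k=0}^{K-1}\max_{i\notin I}|r_i^k+\alpha_k|\le\frac1{100}.\tag{2.4}$$

Nothing is required of the components in $I$, and $I$ may depend on the problem and on the run. The next definition allows substantial corrections in every variable.

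**DEFINITION 2.2.** Let $C\ge1$ and $\bar\mu_k:=(x^k)^Ts^k/n$. A run is *$C$-wide* if $x^ks^k\ge\bar\mu_k\mathbf e/C$ at every iterate and $\bar\mu_{k+1}\ge\bar\mu_k/C$ at every step. Variable $i$ is *$C$-bounded* if

$$x_i^ks_i^k\le C\bar\mu_k\quad\text{and}\quad x_i^ks_i^kr_i^k\le C\bar\mu_k,\qquad 0\le k<K.$$

The kernel function of [4] is

$$\psi(t):=\frac{t^2-1}2+\varphi(t),\qquad \varphi(t):=\frac{e^{p(g(t)-1)}-1}{pq},\qquad g(t):=e^{q(1/t-1)}.$$

Let $\Psi(v):=\sum_i\psi(v_i)$ and $\delta:=\|\nabla\Psi(v)\|/2$, and let $\rho$ be the inverse of $-\psi'/2$ on $(0,1]$. We consider the following large-update setting.

**Algorithm of Cho, Cho and Lee**

> **Input:** constants $0<\theta<1$ and $\tau_0\ge8$; parameters $p\ge\log(1+2\sqrt{2n})$ and $q\ge1$; the $1$-centre $(x,s)$; $\mu:=1$.
>
> **while** $(1+\sqrt{2\tau_0})^2n\mu\ge\epsilon$ **do**
> > $\mu:=(1-\theta)\mu$;
> >
> > **while** $\Psi(v)>\tau_0n$ **do**
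> > > $\tilde\alpha:=1/\psi''(\rho(2\delta))$;
> > >
> > > take the step (2.1) with $r=-\tilde\alpha\nabla\Psi(v)/v$.

Constants in statements about this algorithm may depend on $\theta$ and $\tau_0$.

**LEMMA 2.3** ([4, (3.4), (3.11), Lemmas 3.1 and 4.1, Theorems 3.8 and 4.13]). *Let $L\ge2$. Then:*

(i) *$\psi''$ is positive and decreasing;*

(ii) *$\delta\ge\sqrt{\Psi(v)/2}$ and $\|v\|\le\sqrt n+\sqrt{2\Psi(v)}$;*

(iii) *$\Psi(v)=\mathcal O(n)$ after each $\mu$-update;*

(iv) *the iterates are strictly feasible, and there are $\mathcal O(pq\sqrt nL)$ inner iterations in total.*

The constant in our stopping test ensures, by (ii), that the final gap is at most $\epsilon$. Hence the iterates form a run.

## 3. The new test problems

We describe both problems in the inequality form (1.2), so that $s$ consists of the slacks and $x$ of the multipliers. Both repeat one constraint many times, a device known from [5].

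Let $0<h\le10^{-4}$, and let $N\ge10^5h^{-2}$ be an integer. For integers $|j|\le1/(3h^2)$, put

$$t_j:=e^{-jh},\qquad \chi_j:=(-1)^{\lfloor j/4\rfloor}.$$

Problem $P(N,h)$ is to minimize $z$ over $(t,z,u)\in\mathbf R^3$ subject to

$$\sigma_j:=z-2t_jt+t_j^2-\frac{h^2}{100}\chi_jt_j^2u\ge0\ \text{ for all }j,\qquad 1+u\ge0,\qquad 1-u\ge0,\tag{3.1}$$

together with enough copies of $t\ge0$ to make $N$ constraints. There are at most $h^{-2}$ constraints in (3.1). The first group consists of tangents to the parabola $z=t^2$, tilted so as to push $u$ from one bound to the other as $t$ decreases.

Denote the multipliers by $\lambda_j,\pi_1,\pi_2$ and $\xi_i$, in this order, and let $\bar t:=\sum_j\lambda_jt_j$. The primal equations are

$$\sum_j\lambda_j=1,\qquad \sum_i\xi_i=2\bar t,\qquad \pi_1-\pi_2=\frac{h^2}{100}\sum_j\chi_j\lambda_jt_j^2.\tag{3.2}$$

Strictly feasible pairs clearly exist. For such a pair, write the duality gap as $2G$ and put $\omega:=10^{-4}h^2G$. We call the pair *balanced* if $e^{-1/(2h)}\le G\le2$ and every constraint in (3.1) has complementarity product at most $\omega$.

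Let $a$ be an index for which $t_a$ is nearest to $t$. We call $j$ *near* if $|j-a|\le1$, and *far* otherwise. Put $D_j:=|t_j-t_a|$ and $M_j:=\max\{t_j,t_a\}$. For far $j$,

$$\frac{M_j}{D_j}=\frac1{1-e^{-|j-a|h}}\le1+\frac1{|j-a|h}\le\frac1h.\tag{3.3}$$

**LEMMA 3.1.** *For a strictly feasible pair of $P(N,h)$ we have:*

(i) *$\sigma_j\ge D_j^2/4$ for all far $j$.*

*If the pair is balanced, then also:*

(ii) *$0.99G\le t_a^2\le1.01G$, $|\log(t/t_a)|\le h$ and $\sum_{j\ \mathrm{far}}\lambda_jM_j^2\le t_a^2/400$;*

(iii) *$\pi_1\ge90\omega$ if $a\equiv1,2\pmod 8$, and $u\ge0$ if $a\equiv5,6\pmod8$.*

**PROOF.** For (i), let $a'$ be the neighbour of $a$ on the side of $j$. The choice of $a$ gives $(t_j-t_a)(t_{a'}+t_a-2t)\ge0$. Consecutive spacings of the $t_j$ have ratio $e^{h}$, so $|t_j-t_{a'}|\ge D_j/3$. Using $\sigma_a>0$, $|u|<1$ and (3.3),

$$\sigma_j>\sigma_j-\sigma_a\ge(t_j-t_a)(t_j+t_a-2t)-\frac{h^2M_j^2}{50}\ge\frac{D_j^2}3-\frac{D_j^2}{50}\ge\frac{D_j^2}4.$$

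For (ii), part (i) gives $\lambda_j\le4\omega/D_j^2$ for far $j$. By (3.3),

$$\sum_{j\ \mathrm{far}}\lambda_jM_j^2\le8\omega\sum_{j\ \mathrm{far}}\Big(1+\frac1{(j-a)^2h^2}\Big)\le\frac{20\omega}{h^2}=\frac G{500}.\tag{3.4}$$

Consequently,

$$e^{-h}(t_a^2-G/500)\le t_a\bar t\le e^ht_a^2+G/500.\tag{3.5}$$

The copies of $t\ge0$ contribute $2t\bar t$ to the gap, and the other constraints contribute at most $\omega/h^2$. Thus $0.9999G\le t\bar t\le G$.

If $t$ exceeded every $t_j$, then $t>t_a\ge2$, and (3.5) would give $t\bar t>G$. Hence $t\le e^ht_a$, and the upper bound in (3.5) yields $t_a^2\ge0.99G$. In particular, $t_a$ is not the smallest of the $t_j$, so $t\ge e^{-h}t_a$. The lower bound in (3.5) now yields $t_a^2\le1.01G$. The last claim follows from (3.4).

For (iii), the three near indices have the same sign $\chi_a$, and by (ii) their multipliers sum to at least $399/400$. Therefore $\chi_a\sum_j\chi_j\lambda_jt_j^2\ge0.9G$, and (3.2) gives $\chi_a(\pi_1-\pi_2)\ge90\omega$. If $\chi_a=1$, then $\pi_1\ge90\omega$. If $\chi_a=-1$, then $1-u\le\omega/\pi_2\le1/90$. □

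**LEMMA 3.2.** *Consider a step from a balanced pair to a strictly feasible pair with $r=-\alpha\mathbf e+\eta$, where $\alpha\ge0$ and $\nu:=\|\eta\|_\infty\le1/100$. Then*

$$|a_+-a|\le2\qquad\text{and}\qquad\alpha\le2\nu+9h.$$

**PROOF.** By (2.2), every slack grows by a factor less than 3. Some near index $l$ has $\lambda_l\ge1/4$, so $\sigma_l\le4\omega$ and $\sigma_l^+\le12\omega$. If $|l-a_+|\ge2$, then Lemma 3.1(i) and (3.3), applied at the new pair, would give $\sigma_l^+\ge h^2t_l^2/4>12\omega$. Hence $|a_+-a|\le2$.

By Lemma 3.1(ii) and the range of $G$, the index $a_+$ is not extreme. It follows that $|\log(t_+/t)|\le4h$, and so $|\Delta t|\le5h\min\{t,t_a\}$. For far $j$ we have $|t_j-t_l|\le2D_j$, and (3.3) gives

$$|\Delta\sigma_j|\le|\Delta\sigma_l|+2|t_j-t_l||\Delta t|+\frac{h^2}{50}(t_j^2+t_l^2)\le21hD_jM_j.$$

Thus $D_j|\Delta\sigma_j|/\sigma_j\le84hM_j$ for far $j$. For near $j$ we have $D_j\le1.01ht_a$ and $|\Delta\sigma_j|/\sigma_j\le2$. Since $\sum_{j\ \mathrm{far}}\lambda_jM_j\le t_a/400$, we obtain

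$$\sum_j\lambda_jD_j\frac{|\Delta\sigma_j|}{\sigma_j}\le3ht_a,\qquad \sum_j\lambda_jD_j\le0.01t_a,\qquad \bar t\le1.01t_a.\tag{3.6}$$

Keep $a$ fixed. By (3.2), the identity

$$\frac12\sum_i\xi_i+\sum_j\lambda_j(t_a-t_j)=t_a$$

holds at both ends of the step. Subtracting, and using $\Delta x=x(-\alpha\mathbf e+\eta-\Delta s/s)$, we find

$$\alpha t_a=\frac12\sum_i\xi_i\Big(\eta_i-\frac{\Delta t}t\Big)+\sum_j\lambda_j(t_a-t_j)\Big(\eta_j-\frac{\Delta\sigma_j}{\sigma_j}\Big).$$

By (3.6), $\alpha\le1.01(\nu+5h)+0.01\nu+3h\le2\nu+9h$. □

Every passage of $u$ from one bound to the other reduces the product $\pi_1(1+u)$, and this makes the next passage longer. The following lemma quantifies the effect.

**LEMMA 3.3.** *Let $1/2\le\ell\le1/(100h)$. Consider a sequence of strictly feasible pairs of $P(N,h)$ which starts at the $(2/N)$-centre and reaches $G\le e^{-\ell}$ in $K$ steps. Suppose that $\sum_k\|r^k+\alpha_k\mathbf e\|_\infty\le1/100$ for some $\alpha_k\ge0$. Then*

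$$K\ge\frac{\ell^2}{1250h^2}.$$

**PROOF.** Put $\nu_k:=\|r^k+\alpha_k\mathbf e\|_\infty$. We have $G_0=1$, and we may assume that $G_k>e^{-\ell}$ for $k<K$. By (2.2), $G_{k+1}/G_k$ lies within $\nu_k$ of $1-\alpha_k$. Hence $G_k\le e^{0.01}$ and $\sum_{l<k}\alpha_l\le\ell+0.01$ for $k<K$.

We first show by induction that all pairs with $k<K$ are balanced. If those before $k$ are, then Lemma 3.2 gives $\alpha_l\le0.021$ for $l<k$, and

$$\sum_{l<k}\alpha_l^2\le\sum_{l<k}\alpha_l(2\nu_l+9h)\le0.1.$$

By (2.3), every variable satisfies

$$\frac{x_i^ks_i^k}{2G_k}\le\frac1N\prod_{l<k}\frac{(1-\alpha_l/2+\nu_l/2)^2}{1-\alpha_l-\nu_l}\le\frac1N\prod_{l<k}(1+3\nu_l+\alpha_l^2)\le\frac2N.\tag{3.7}$$

Since $4G_k/N\le\omega_k$, pair $k$ is balanced.

Next we count the passages. We have $G_{K-1}\le e^{-\ell}/0.96$, so Lemma 3.1(ii) gives

$$a_{K-1}-a_0\ge(\ell/2-0.05)/h\ge0.4\ell/h.$$

There are therefore $Q\ge\ell/(25h)$ integers $i$ with $a_0<8i+1$ and $8i+5\le a_{K-1}$. For each of them, let $k_i$ be the first $k$ with $a_k\ge8i+1$, and let $k_i'$ be the first $k$ with $a_k\ge8i+5$. By Lemma 3.2, $a\equiv1,2\pmod8$ at $k_i$ and $a\equiv5,6\pmod8$ at $k_i'$. The intervals $[k_i,k_i')$ are disjoint, and we denote their lengths by $K_i$.

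Let $r_*$ be the component of $r$ belonging to $1+u\ge0$. By (2.2), step $k$ multiplies $1+u$ by $(1+r_*^k/2)(1+\zeta_k)$ and $\pi_1$ by $(1+r_*^k/2)(1-\zeta_k)$, for some $|\zeta_k|<1$. Put $Z_k:=1+\sum_{l<k}\zeta_l^2$. Retaining the factors $1-\zeta_l^2$ in (3.7) gives

$$\pi_1^k(1+u^k)\le\omega_ke^{1-Z_k}.$$

Fix $i$ and write $Z:=Z_{k_i}$. By Lemma 3.1(iii), $1+u\le e^{1-Z}/90\le e^{-Z-1}$ at $k_i$, whereas $1+u\ge1$ at $k_i'$. Taking logarithms,

$$Z+1\le\sum_{k_i\le k<k_i'}(\zeta_k+\nu_k/2).$$

The $\zeta_k$ in this interval therefore sum to at least $Z$. Hence $K_i\ge Z$ and, by the Cauchy–Schwarz inequality, $Z_{k_i'}\ge Z+Z^2/K_i$. It follows that

$$\frac1{Z_{k_i}}-\frac1{Z_{k_i'}}\ge\frac1{K_i+Z}\ge\frac1{2K_i}.$$

Since $Z_k$ is nondecreasing and $Z_0=1$, summation gives $\sum_i1/K_i\le2$. Thus $K\ge\sum_iK_i\ge Q^2/2$. □

In the second problem each bend of the feasible region has its own variables, so that a correction affects only one bend. Let $0<h\le1$ and $t_j:=e^{-jh}$, and let $d,J$ be positive integers with $2dJ\le n/2$. Problem $H(n,h,d,J)$ is

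$$\min\Big\{t_Jt+\sum_{j=1}^J\sum_{l=1}^d\frac{t_{j-1}-t_j}{d}\,z_{jl}\ :\ z_{jl}-t+t_j\ge0,\ \ z_{jl}\ge0,\ \ t\ge0\Big\},$$

where $t\ge0$ occurs $n-2dJ$ times. With multipliers $\lambda_{jl},\lambda'_{jl},\xi_i$, the primal equations are

$$\lambda_{jl}+\lambda'_{jl}=\frac{t_{j-1}-t_j}d,\qquad\sum_i\xi_i=t_J+\sum_{j,l}\lambda_{jl}.\tag{3.8}$$

Again strictly feasible pairs exist. The open intervals $U_j:=((1-h/3)t_j,(1+h/3)t_j)$ are pairwise disjoint.

**LEMMA 3.4.** *Consider a sequence of strictly feasible pairs of $H(n,h,d,J)$ which satisfies the inequalities defining a $C$-wide run, and let $\Gamma$ denote the duality gap. Then:*

(i) *$\min\{t,1\}^2/2\le\Gamma\le60C^2\max\{t,t_J\}^2$ at every iterate;*

(ii) *if $h\ge30C^2\sqrt{d/n}$ and, for some $l$, both $\lambda_{jl}$ and $\lambda'_{jl}$ are $C$-bounded, then no step takes $t$ from above $U_j$ to below $U_j$.*

**PROOF.** For (i), the least objective value for given $t$ vanishes at $t=0$ and has slope at least $\min\{t,1\}$. The optimal value is zero, so weak duality gives the first inequality.

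For the second, note that $t\sum_i\xi_i\ge\Gamma/(2C)$. If $t_j>5Ct$, then the slack of $\lambda_{jl}$ exceeds $4Ct$. These multipliers therefore sum to at most $\Gamma/(4Ct)$. By (3.8), the remaining $\lambda_{jl}$ and $t_J$ sum to at most $\max\{t_J,5Ce^ht\}$. Hence

$$\frac{\Gamma}{2C}\le\frac\Gamma{4C}+15C\max\{t,t_J\}^2.$$

For (ii), suppose that such a step exists. Then $z_{jl}$ and $z_{jl}^+-t_++t_j$ both exceed $ht_j/3$. Boundedness and (2.2) give

$$\lambda'_{jl}z_{jl}\le C\Gamma/n,\qquad\lambda_{jl}(z_{jl}^+-t_++t_j)\le3C\Gamma/n.$$

Since $\lambda_{jl}+\lambda'_{jl}\ge ht_j/d$, we obtain $h^2t_j^2\le12Cd\,\Gamma/n$. On the other hand, (i) gives $\Gamma\le C\Gamma_+\le60C^3t_j^2$. Thus $h^2\le720C^4d/n$, a contradiction. □

## 4. Complexity analysis

In this section we prove the lower bounds, show that they are attained, and apply them to the algorithm of [4]. Multiplying $b$ by a positive constant rescales $x$ and leaves $r$ unchanged, so any centre of a test problem can serve as the $1$-centre. We put $c_1:=10^{-14}$ and make no attempt to optimize constants.

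**THEOREM 4.1.** *Let $L\ge2$, and let $R\ge0$ be an integer with $(R+1)L^2\le c_1n$. There is an LO problem with $n$ variables and $m=12(R+1)$ on which every run that centres at most $R$ variables has length*

$$K\ge c_1\frac{nL^2}{R+1}.$$

**PROOF.** Let $N_0:=\lfloor n/(4(R+1))\rfloor$ and $h:=(10^5/N_0)^{1/2}$. Then $N_0\ge n/(5(R+1))$ and $hL\le10^{-4}$. Take the direct sum of $4(R+1)$ problems $P(N,h)$ whose sizes $N\in\{N_0,N_0+1\}$ add up to $n$. Rescale each block so that its $(2/N)$-centre becomes the $1$-centre.

Given a run, let $I$ be as in Definition 2.1. The blocks that meet $I$ contain at most $R(N_0+1)\le n/2$ variables. Hence one of the other blocks, of size $N$ say, has final gap at most $2Ne^{-L}\le Ne^{-L/2}$. By (2.4), Lemma 3.3 applies to this block with $\ell=L/2$. It gives

$$K\ge\frac{L^2N_0}{5\cdot10^8}\ge c_1\frac{nL^2}{R+1}.\qquad\square$$

**COROLLARY 4.2.** *Let $L\ge2$, and let $\kappa\ge1$ be an integer with $\kappa L^6\le c_1^2n/4$. Consider runs in which, for some $\alpha_k\ge0$, the vector $r^k$ differs from $-\alpha_k\mathbf e$ in at most $\kappa$ components per step on average. There is an LO problem with $n$ variables on which all such runs have $K\ge(c_1/2)\sqrt{n/\kappa}\,L$.*

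**PROOF.** Use Theorem 4.1 with $R=\lfloor\sqrt{n\kappa}\,L\rfloor$. If $\kappa K\le R$, then the run centres at most $R$ variables and the bound follows. Otherwise $\kappa K\ge R+1>\sqrt{n\kappa}\,L$. □

We next show that corrections of bounded size in all the other variables do not help once fewer than about $\sqrt nL$ iterations are sought.

**THEOREM 4.3.** *For each $C\ge1$ there are $c_2,L_0>0$ with the following property. If $L_0\le L\le\sqrt n$ and $0\le R\le n/40$, then there is an LO problem with $n$ variables on which every $C$-wide run with all but at most $R$ variables $C$-bounded has length*

$$K\ge c_2\min\Big\{\sqrt nL,\ \frac{nL^2}{R+1}\Big\}.$$

**PROOF.** Put

$$d:=1+\Big\lfloor\frac{(300C^2R/L)^2}{n}\Big\rfloor,\qquad h:=30C^2\sqrt{d/n},\qquad J:=\Big\lfloor\frac L{2h}\Big\rfloor.$$

Then

$$300C^2R/L\le\sqrt{dn}\le\sqrt n+300C^2R/L.\tag{4.1}$$

Hence $h\le1$ if $L_0$ is large, and $2dJ\le dL/h\le n/30+10R\le n/2$. We take $H(n,h,d,J)$, started at its $(1/n)$-centre, so that $\Gamma$ must fall from $1$ to $e^{-L}$.

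For large $L_0$, Lemma 3.4(i) shows that $t\ge1/(8C)$ at the start and $t\le\sqrt2e^{-L/2}$ at the end. All $U_j$ with $L/8\le jh\le3L/8$ lie between these values, and there are at least $L/(5h)$ of them.

The hypothesis of Lemma 3.4(ii) fails for at most $R/d$ values of $j$, and $R/d\le L/(10h)$ by (4.1). Each remaining $U_j$ contains the value of $t$ at some iterate. Therefore

$$K\ge\frac L{10h}=\frac{nL}{300C^2\sqrt{dn}},$$

and (4.1) completes the proof. □

For the upper bounds we replace the steep barrier by a hard lower limit on the products. The counting argument is in the spirit of Karmarkar's partial updating [7]. The direction in part (ii) is related to those in [1, 6].

**THEOREM 4.4.** *Let an LO problem with a strictly feasible pair be given, and let $K\ge L>0$, with $K$ an integer. Put $\gamma:=e^{-L/(2K)}$, $\alpha:=2(1-\gamma)$ and $\mu_k:=\gamma^{2k}$.*

(i) *There is a run of length $K$ with $\mu_k\mathbf e/2\le x^ks^k\le\mu_k\mathbf e$ in which $r_i^k=-\alpha$ for all but at most $3nL^2/K$ pairs $(i,k)$.*

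(ii) *If $K\ge6\sqrt nL$, then the explicit choice*

$$r^k:=2\gamma\max\{v,\mathbf e/2\}/v-2\mathbf e,\qquad v=\sqrt{x^ks^k/\mu_k},$$

*defines a run of length $K$ which centres at most $3nL^2/K$ variables.*

**PROOF.** Put $\beta:=(1/\gamma-1)\sqrt n$. Since $K\ge L$, we have $\beta\le0.65\sqrt nL/K$.

For (i), suppose that the current pair has $w:=xs/\mu_k\in[1/2,1]^n$. For $t>0$, define

$$F_i(t):=\begin{cases}2/t,&w_i=1/2,\\ \max\{2-t,\ 1/(2w_it)\},&w_i>1/2.\end{cases}$$

Each $F_i$ is continuous and decreasing, and

$$1/2\le w_itF_i(t)\le1.\tag{4.2}$$

Consider the problem of minimizing

$$c^Tx'-\gamma^2\sum_{i=1}^nx_is_i\int_1^{x_i'/(\gamma x_i)}F_i(t)\,dt$$

subject to $Ax'=b$ and $x'>0$. On this set $c^Tx'$ differs from $s^Tx'$ by a constant. After this substitution, (4.2) shows that the objective is a sum of univariate functions which tend to $+\infty$ at $0$ and at $\infty$. A minimizer $x_+$ therefore exists.

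Put $a_i:=x_i^+/(\gamma x_i)$. The optimality conditions say that $s_i^+:=\gamma s_iF_i(a_i)$ defines a dual feasible slack vector. By (4.2), $w_i^+=w_ia_iF_i(a_i)\in[1/2,1]$. Repeating this construction gives a run.

We have $r_i=-\alpha+\gamma E_i$, where $E_i:=a_i+F_i(a_i)-2\ge0$. If $E_i>0$, then $w_i=1/2$ or $w_i^+=1/2$. If $w_i=1/2$, then $w_iE_i\ge\sqrt2-1>0.4$. Let $W_k:=\sum_iw_i^k\le n$, and let $B_k$ be the number of indices with $w_i^k=1/2$. By (2.2),

$$W_{k+1}=W_k-(1/\gamma-1)^2W_k+\frac1\gamma\sum_iw_iE_i\ge W_k-\beta^2+0.4B_k.$$

Since $W_0=n$ and $W_K\le n-B_K/2$, we obtain $0.4\sum_{k=0}^KB_k\le K\beta^2$. The number of pairs with $E_i>0$ is thus at most $2\sum_kB_k\le5K\beta^2\le3nL^2/K$.

For (ii), we have $\beta\le1/8$ and $\bar v=\gamma\max\{v,\mathbf e/2\}$. By (2.3), the next scaled vector satisfies

$$v_+^2=\max\{v,\mathbf e/2\}^2-(\hat v/\gamma)^2.\tag{4.3}$$

We show by induction that $v\le\mathbf e$ and $\|\max\{v,\mathbf e/2\}-v\|\le8\beta^2$. These inequalities hold at the start, and they imply

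$$\|\hat v\|/\gamma=\|\max\{v,\mathbf e/2\}-v/\gamma\|\le8\beta^2+\beta\le2\beta\le1/4.$$

The new pair is therefore strictly feasible. By (4.3), $v_+\le\mathbf e$ and $1/2-v_i^+\le2(\hat v_i/\gamma)^2$ for all $i$, which completes the induction.

Finally, $r_i=-\alpha$ as long as $v_i\ge1/2$. By (4.3), this can cease only after the terms $(\hat v_i/\gamma)^2$ have accumulated to $3/4$. That happens for at most $(4/3)\cdot4\beta^2K\le3nL^2/K$ indices. □

**REMARK 4.5.** Taking $K=\lfloor3nL^2/(R+1)\rfloor+1$ in Theorem 4.4(i) shows that Theorem 4.1 is sharp up to a constant. Taking $K=\lceil\sqrt{3n/\kappa}\,L\rceil$ does the same for Corollary 4.2.

The runs in (i) are 6-wide, and their uncorrected variables are 6-bounded. In (ii) we have $3/16\le v_i^2\le1$, $r_i\ge-1/6$ and $x_is_ir_i\le\mu_k/8$, so these runs are 6-wide with all variables 6-bounded. Hence Theorem 4.3 is sharp for every fixed $C\ge6$.

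A step in (ii) costs one Newton system. A step in (i) is defined by a convex program, and we make no claim about its cost.

We now return to the algorithm of [4]. Write $f(t):=-\varphi'(t)=e^{p(g(t)-1)}g(t)t^{-2}$. This function is positive and decreasing, and $\psi'(t)=t-f(t)$.

**LEMMA 4.6.** *Let $n\ge10$. In every inner iteration of the algorithm in Section 2:*

(i) *$\|\hat v\|\le1/(4pq)$, $\tilde\alpha\le1/(8pq\sqrt n)$, and $\tilde\alpha\psi''(t)\le1$ for $t\ge v_{\min}$;*

(ii) *$\|v\|^2\ge8n$ both before and after the step.*

**PROOF.** For (i), if $t\le1$, then

$$\psi''(t)=1+f(t)t^{-2}(pqg(t)+q+2t)\ge pqf(t).$$

At $t=\rho(2\delta)$ we have $f(t)\ge4\delta$, so $\|\hat v\|=\tilde\alpha\delta\le1/(4pq)$. Lemma 2.3(ii) gives $\delta\ge2\sqrt n$, and the bound on $\tilde\alpha$ follows. Since $-\psi'(v_{\min})\le2\delta$, we have $v_{\min}\ge\rho(2\delta)$. Lemma 2.3(i) now gives the last claim.

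For (ii), at the first inner iteration $v$ is a multiple of $\mathbf e$ with $v\ge\mathbf e$. Hence $\|v\|^2\ge n+2\Psi(v)>17n$. Updates of $\mu$ increase $\|v\|$, and for an inner iteration (2.2) gives

$$\|v_+\|^2=\|v\|^2+\tilde\alpha\Big(\sum_iv_if(v_i)-\|v\|^2\Big).$$

If $\|v\|^2\ge9n$, then $\|v_+\|^2\ge8n$ by (i). Otherwise $\sum_i\varphi(v_i)>4n$, because $\Psi(v)>8n$. We have $tf(t)\ge pq\varphi(t)$ for all $t>0$, since $g(t)/t\ge1$ for $t\le1$ and $\varphi(t)<0$ for $t>1$. As $p\ge9/4$, it follows that $\sum_iv_if(v_i)\ge9n$, and so $\|v_+\|\ge\|v\|$. □

**THEOREM 4.7.** *Consider the algorithm in Section 2, with $2\le L\le n^{1/6}$ and $n$ sufficiently large. There is a constant $c_3$ such that, with $R:=\lfloor c_3\sqrt nL/(pq)\rfloor$:*

(i) *on every LO problem with a strictly feasible pair, the algorithm takes $\mathcal O(pq\sqrt nL)$ iterations and centres at most $R$ variables;*

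(ii) *if $pq\le\sqrt nL$, there is an LO problem with $n$ variables on which every run that centres at most $R$ variables has length $\Omega(pq\sqrt nL)$.*

**PROOF.** For (i), Lemma 2.3(iv) gives $K=\mathcal O(pq\sqrt nL)$. We compare $v$ with a scalar $V$. It starts at 1 and is divided by $\sqrt{1-\theta}$ at each $\mu$-update. At each inner iteration it is replaced by $T(V)$, where

$$T(t):=t-\tilde\alpha\psi'(t)/2.$$

By Lemma 4.6(i), $T$ is increasing on $[v_{\min},\infty)$. By (2.3), $v_i^+\le\bar v_i=T(v_i)$. Hence $v\le V\mathbf e$ throughout, and Lemma 4.6(ii) gives $V^2\ge8$ before and after every inner iteration.

The function $T(t)/t=1-\tilde\alpha/2+\tilde\alpha f(t)/(2t)$ is decreasing. Therefore

$$\Big(\frac{v_i^+}{V_+}\Big)^2=\frac{T(v_i)^2-\hat v_i^2}{T(V)^2}\ge\Big(\frac{v_i}V\Big)^2-\frac{\hat v_i^2}8.$$

The ratio $v_i/V$ starts at 1 and is unchanged by $\mu$-updates.

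Let $I$ consist of the indices with $v_i<2$ at the start of some inner iteration. At that time $(v_i/V)^2<1/2$, so the values of $\hat v_i^2$ over the run sum to more than 4. By Lemma 4.6(i),

$$|I|\le\frac K{64p^2q^2}\le c_3\frac{\sqrt nL}{pq}.$$

For $t\ge2$ we have $g(t)\le e^{-1/2}$, and thus $f(t)\le e^{-0.39p}\le n^{-0.195}$. Since $r_i=-\tilde\alpha+\tilde\alpha f(v_i)/v_i$,

$$\sum_k\max_{i\notin I}|r_i^k+\tilde\alpha_k|\le\frac{Kn^{-0.195}}{16pq\sqrt n}=\mathcal O(Ln^{-0.195}).$$

This is less than $1/100$ for large $n$, which proves (i).

For (ii), we have $R+1\le(c_3+1)\sqrt nL/(pq)$. Hence $(R+1)L^2\le(c_3+1)n/p\le c_1n$ for large $n$. Theorem 4.1 gives $K\ge c_1pq\sqrt nL/(c_3+1)$. □

**REMARK 4.8.** Take $p=\log(1+2\sqrt{2n})$ and $q=1$, as in [4, Remark 4.14]. Under the assumptions of Theorem 4.7, the algorithm centres $\mathcal O(\sqrt nL/\log n)$ variables. No choice of directions or step sizes that centres so few can improve the order $\sqrt n\log n\log(n/\epsilon)$. Theorem 4.4(ii) removes the factor $\log n$ by centring $\mathcal O(\sqrt nL)$ variables, and by Theorem 4.1 this increase is necessary when $L=o(n^{1/6})$.

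## 5. Concluding remarks

We have shown that the optimal worst-case length of a run that centres $R$ variables is $\Theta(nL^2/(R+1))$, for $L\ge2$ and $(R+1)L^2\le c_1n$. Under the assumptions of Theorem 4.7, the parameters of the kernel function in [4] move the algorithm along this optimal curve. A larger product $pq$ costs proportionally more iterations and centres proportionally fewer variables.

Our lower bounds are stated in terms of $\log(n/\epsilon)$ and not the bit length of the data. It remains open what happens in Theorem 4.1 when $(R+1)L^2$ is much larger than $n$. Another question is whether the steps of Theorem 4.4(i) can be computed cheaply when $K$ is much smaller than $\sqrt nL$.

## References

[1] W. Ai and S. Zhang, "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP", *SIAM J. Optim.* **16** (2005) 400–417.

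[2] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM J. Appl. Algebra Geom.* **2** (2018) 140–178.

[3] Y. Q. Bai, M. El Ghami and C. Roos, "A comparative study of kernel functions for primal-dual interior-point algorithms in linear optimization", *SIAM J. Optim.* **15** (2004) 101–128.

[4] G. M. Cho, Y. Y. Cho and Y. H. Lee, "A primal-dual interior-point algorithm based on a new kernel function", *ANZIAM J.* **51** (2010) 476–491.

[5] A. Deza, E. Nematollahi and T. Terlaky, "How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds", *Math. Program.* **113** (2008) 1–14.

[6] J. Gondzio, "Multiple centrality corrections in a primal-dual method for linear programming", *Comput. Optim. Appl.* **6** (1996) 137–156.

[7] N. K. Karmarkar, "A new polynomial-time algorithm for linear programming", *Combinatorica* **4** (1984) 373–395.

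[8] R. D. C. Monteiro, I. Adler and M. G. C. Resende, "A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension", *Math. Oper. Res.* **15** (1990) 191–214.

[9] M. Mut and T. Terlaky, "A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee-Minty cubes", preprint, Optimization Online, 2014.

[10] J. Peng, C. Roos and T. Terlaky, "Self-regular functions and new search directions for linear and semidefinite optimization", *Math. Program.* **93** (2002) 129–171.

[11] C. Roos, T. Terlaky and J. Ph. Vial, *Theory and algorithms for linear optimization: an interior point approach* (Wiley, Chichester, 1997).

[12] M. J. Todd and Y. Ye, "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Ann. Oper. Res.* **62** (1996) 233–252.
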